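# Polynomial-time estimation under affine sparsity constraints at the Gaussian width of a relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Affine sparsity constraints (ASCs) impose linear inequalities on the nonzero pattern of a vector. We show that the continuous relaxation of an arbitrary ASC system suffices for estimating its solutions, without any integrality or rounding property. Let $W$ be the expected optimal value of the relaxation under squared Gaussian weights, and let $k$ be the largest support size. A polynomial-time iteration recovers any fixed solution, with high probability, from about $(\sqrt W+\sqrt k)^2$ noiseless standard Gaussian measurements. An $\alpha$-approximation algorithm for the heaviest admissible support can replace the relaxation. In that case $O(\alpha\log M)$ measurements suffice, where $M$ is the number of supports in the closure of the solution set. With $N$ such measurements and Gaussian noise of variance $\sigma^2$, the squared error is at most $(2\alpha+o(1))\sigma^2\log M/N$, provided that $\alpha$ is fixed, $k=o(\log M)$ and $\log M=o(N)$. In this regime no estimator improves on the constant $2$. We obtain $\alpha=1$ for every integral system, and $\alpha=e/(e-1)$ for groups with arbitrary overlaps.

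**Keywords** Sparsity systems · Continuous relaxation · Nonnegative garrote · Model-based compressed sensing · Minimax estimation

**Mathematics Subject Classification** 90C26 · 90C90 · 62J05

## 1 Introduction

In many regression models, the variables may be selected only in certain combinations. Dong, Ahn and Pang [8] expressed such rules as a system $A\|\beta\|_0\le b$, where $\|\beta\|_0$ is the indicator vector of the support of $\beta$. They described the closure of the solution set and studied its continuous approximations, with tractable computation and statistical inference as the eventual aims. Their convergence results need a rounding property of $(A,b)$ or sign conditions on $A$. Moreover, these results concern feasible sets and stationary points, and do not say how far a computed point is from the true parameter.

Estimation under a general family of $M$ supports is the subject of model-based compressed sensing. There, $O(\log M)$ Gaussian measurements suffice if one can project exactly onto the model [2]. Hegde, Indyk and Schmidt [11] replaced the projection by two approximation algorithms. A *head* approximation captures a constant fraction of the weight of the best support. A *tail* approximation misses at most a constant multiple of the weight that the best support misses.

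The second requirement is severe. For the overlapping group model of [8], a tail approximation with a constant multiple of the allowed number of groups would approximate set cover within a constant, which is NP-hard [7]. Accordingly, the guarantees of this approach for overlapping groups depend on the target accuracy [12] or on the amount of overlap [1].

Convex penalties offer sharper constants, through the Gaussian width of their descent cones [6]. For $k$-sparse vectors in $\mathbb R^n$ with $k=o(n)$, they give the threshold $2k\log(n/k)$ for exact recovery [9] and the minimax squared error $2\sigma^2k\log(n/k)/N$ [18]. However, a suitable penalty must be found for each model, and it need not be computable in polynomial time [19]. Tractable cases include sign- and permutation-invariant constraints [15] and the latent group lasso [16]. The analysis of the latter rests on a minimum-norm decomposition of the signal, which can use more groups than a smallest cover of its support.

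This paper obtains a width bound with leading constant one directly from the inequalities that define the model. For a standard Gaussian design, the results are as follows.

- For every feasible ASC system, polynomial-time recovery of a fixed solution needs at most $(1+o(1))W$ noiseless measurements, provided that $k=o(W)$. Here $W$ is the expected value of the linear programming relaxation under squared Gaussian weights.
- A head approximation alone gives recovery from $O(\log M)$ measurements, uniformly over the model and independently of the target accuracy. This covers groups with arbitrary overlaps.
- For every integral system with $k=o(\log M)$ and $\log M=o(N)$, the method attains the minimax error under Gaussian noise, including its constant. It does not need to know the noise level.

To our knowledge, none of these three guarantees was previously available in this generality. The quality of the first one depends on the relaxation, as Example 1 shows.

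The method alternates gradient steps with a version of Breiman's nonnegative garrote [4]. Linear constraints on the garrote's shrinkage factors were proposed for hierarchical selection by Yuan, Joseph and Zou [20], who apply it once to an initial estimate. Our main observation is an inequality for this step (Lemma 1) that remains valid when the shrinkage factors are fractional. The iterates therefore never need to be rounded.

The paper is organized as follows. Section 2 defines the width of a relaxation and bounds it for several classes of systems. Section 3 studies the garrote step and its computation. Section 4 proves global convergence for a fixed design. Section 5 treats Gaussian designs and proves the matching lower bound.

**Notation** We write $|x|$ for the Euclidean norm, $\|X\|$ for the spectral norm, and $\mathbf 1_S$ for the indicator vector of $S$. The vector $x_S$ is obtained from $x$ by zeroing the entries outside $S$, and $w(S)\triangleq\sum_{i\in S}w_i$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$, and $0/0\triangleq0$. Running times count oracle calls and real arithmetic operations, including square roots.

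## 2 Relaxations of ASC systems: preliminary discussion

Assume that the system $A\|\beta\|_0\le b$ has a nonzero solution $\beta\in\mathbb R^n$. Let

$$P(A,b)\triangleq\{z\in[0,1]^n\mid Az\le b\}.$$

Call a set $S$ *admissible* if $\mathbf 1_S\le z$ for some binary $z\in P(A,b)$, and let $\mathscr S$ be the family of admissible sets. By [8, Proposition 4], the closure of the solution set is

$$\Sigma\triangleq\{\beta\mid \operatorname{supp}(\beta)\in\mathscr S\}.$$

Put $M\triangleq|\mathscr S|$ and $k\triangleq\max_{S\in\mathscr S}|S|$. Every family closed under taking subsets arises in this way, so we may also specify $\mathscr S$ directly. We observe

$$y=X\beta^*+\xi,\qquad X\in\mathbb R^{N\times n},\quad\beta^*\in\Sigma. \tag{1}$$

The algorithm accesses the constraints only through the following device.

**Definition 1** Let $P\subset\mathbb R^n_+$ be compact and convex. A *dominating oracle* with range in $P$ returns, for each $w\in\mathbb R^n_+$, a point $p(w)\in P$ such that

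$$w^Tp(w)\ge w(S)\quad\text{for all }S\in\mathscr S.$$

The (squared) *width* of $P$ is

$$W(P)\triangleq\mathbb E\max_{p\in P}\sum_{i=1}^np_ig_i^2.$$

Linear programming over $P(A,b)$ is a dominating oracle for every ASC system. So is linear optimization over any other compact convex relaxation. If an algorithm returns $T\in\mathscr S$ with $\alpha w(T)\ge\max_{S\in\mathscr S}w(S)$, then $p(w)=\alpha\mathbf 1_T$ is a dominating oracle with range in

$$P_\alpha\triangleq\alpha\operatorname{conv}\{\mathbf 1_S\mid S\in\mathscr S\}.$$

### 2.1 Source problems and their widths

We consider three situations from [8].

A system is *integral* if all vertices of $P(A,b)$ are binary. It satisfies the weaker *Assumption A* if $\{i\mid z_i=1\}\in\mathscr S$ for every $z\in P(A,b)$.

In *group selection*, groups $\mathscr G_1,\dots,\mathscr G_J$ are given, and $\mathscr S$ consists of the sets covered by at most $K$ of them. Relaxing the group indicators gives

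$$P_{\rm grp}\triangleq\Big\{z\in[0,1]^n\ \Big|\ \exists\,\zeta\in[0,1]^J:\ \sum_j\zeta_j\le K,\ \ z_i\le\sum_{j:\,i\in\mathscr G_j}\zeta_j\ \ \forall i\Big\}.$$

In [8], relaxing the group indicators is justified for groups with a tree structure. We assume no structure.

**Proposition 1** *Let $W_0\triangleq(\sqrt k+\sqrt{2\log M})^2$. Then $W_0\le7\log M$, and the following statements hold.*

(a) *$W(P_\alpha)\le\alpha W_0$. For an integral system, $W(P(A,b))\le W_0$.*

(b) *Under Assumption A, $W(P(A,b))\le W_0+\operatorname{rank}(A)\,(1+\sqrt{2\log n})^2$.*

(c) *For arbitrary groups, $W(P_{\rm grp})\le\frac e{e-1}W_0$.*

*Proof* The first claim follows from $M\ge2^k$. For $0<\theta<1$ and $S\in\mathscr S$, we have $\mathbb E\exp(\theta|g_S|^2/2)\le(1-\theta)^{-k/2}$. Jensen's inequality gives

$$\mathbb E\max_{S\in\mathscr S}|g_S|^2\le\frac{2\log M-k\log(1-\theta)}{\theta}\le\frac{2\log M}{\theta}+\frac k{1-\theta}.$$

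The infimum over $\theta$ is $W_0$. This standard estimate proves (a). The same computation gives $\mathbb E\max_ig_i^2\le(1+\sqrt{2\log n})^2$.

At a vertex of $P(A,b)$, the columns of $A$ indexed by the fractional coordinates are linearly independent. There are thus at most $\operatorname{rank}(A)$ such coordinates. The coordinates equal to one form an admissible set by Assumption A. This proves (b).

For (c), take $z\in P_{\rm grp}$ with its vector $\zeta$. Make $K$ independent draws, each choosing group $j$ with probability $\zeta_j/K$ and no group with the remaining probability. Coordinate $i$ is covered with probability at least $1-e^{-z_i}\ge(1-1/e)z_i$. Hence $(1-1/e)\,w^Tz\le\max_{S\in\mathscr S}w(S)$ for all $w\ge0$, and (c) follows. □

**Example 1** The width can be much larger than $\log M$. Consider strong hierarchy with $q$ main effects, at most $K\le q$ of them selected, and all pairwise interactions [8, Example 2]. The vector with all entries equal to $K/q$ belongs to $P(A,b)$. Thus $W(P(A,b))\ge Kq/2$, whereas $\log M=O(K^2+K\log q)$. For this model, our results call for a tighter relaxation. □

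In the rest of the paper, we fix a dominating oracle with range in $P$. Let

$$Q\triangleq\{z\in[0,1]^n\mid z\le p+n^{-1}\mathbf 1\text{ for some }p\in P\}.$$

The term $n^{-1}\mathbf 1$ absorbs the inexactness of a subroutine. As in [13], define the norms

$$\|h\|_Q^2\triangleq\min_{z\in Q}\sum_i\frac{h_i^2}{z_i},\qquad \|x\|_*^2\triangleq\max_{z\in Q}\sum_iz_ix_i^2.$$

The Cauchy–Schwarz inequality and the definition of $Q$ give

$$|x^Th|\le\|x\|_*\|h\|_Q,\qquad\|x\|_*\le|x|,\qquad\mathbb E\|g\|_*^2\le W(P)+1. \tag{2}$$

## 3 The garrote step

Fix $\gamma\in(0,1]$ and $v\in\mathbb R^n$. The following notion takes the place of a projection of $v$ onto $\Sigma$.

**Definition 2** Let $\delta\ge0$. A vector $\beta$ is a *$\delta$-garrote point* of $v$ if $u\triangleq(v-\beta)/\gamma$ satisfies

$$2u^T(\beta-\beta^*)+|\beta-\beta^*|^2\ \ge\ \|\beta_{S^c}\|_Q^2-\delta \tag{3}$$

for every $S\in\mathscr S$ and every $\beta^*$ supported in $S$.

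### 3.1 A basic inequality

For $z\in[0,1]^n$, put $d_i\triangleq z_i+\gamma(1-z_i)$ and

$$\beta_i(z)\triangleq\frac{z_iv_i}{d_i},\qquad u_i(z)\triangleq\frac{(1-z_i)v_i}{d_i},\qquad\pi_i(z_i)\triangleq\frac{(1-z_i)v_i^2}{d_i^2}.$$

Then $v=\beta(z)+\gamma u(z)$. If $v_i\ne0$, the function $\pi_i$ decreases strictly from $v_i^2/\gamma^2$ to $0$ on $[0,1]$.

**Lemma 1** *Let $z\in[0,1]^n$, and write $\beta,u,\pi$ for the vectors above. If $\beta^*$ is supported in $S$ and $h\triangleq\beta-\beta^*$, then*

$$2u^Th+|h|^2\ \ge\ \sum_{i\notin S}\frac{\beta_i^2}{z_i}+\pi^Tz-\pi(S). \tag{4}$$

*Proof* The definitions give

$$u_i\beta_i=\pi_iz_i,\qquad u_i^2=\pi_i(1-z_i),\qquad\beta_i^2+u_i\beta_i=\beta_i^2/z_i.$$

If $i\notin S$, then $h_i=\beta_i$, so $2u_ih_i+h_i^2=\beta_i^2/z_i+\pi_iz_i$. If $i\in S$, then $2u_ih_i+h_i^2\ge-u_i^2=\pi_iz_i-\pi_i$. Summing over $i$ gives (4). □

**Remark 1** When $P=P(A,b)$, a garrote point is given by one separable convex program:

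$$\underset{z\in P(A,b)}{\text{minimize}}\quad\sum_i\int_{z_i}^1\pi_i(x)\,dx. \tag{5}$$

At a minimizer $z$, first-order optimality says that $\pi^Tz\ge\pi^Tz'$ for all $z'\in P(A,b)$. Hence $\pi^Tz\ge\pi(S)$ for all $S\in\mathscr S$, and (4) shows that $\beta(z)$ is a $0$-garrote point. For $\gamma=1$, the objective is $\frac12\sum_i(v_i-z_iv_i)^2$, the garrote criterion of [4,20] for an orthogonal design. □

### 3.2 Computation from a dominating oracle

An approximation algorithm does not allow us to optimize over $P_\alpha$. We therefore find a convex combination of vectors $z$ that satisfies the optimality condition on average. The construction uses the ellipsoid certificates of Nemirovski, Onn and Rothblum [14]. The use of an approximation algorithm within the ellipsoid method follows Carr and Vempala [5].

**Proposition 2** *Let $p_{\max}\triangleq\max_{p\in P}\|p\|_\infty$ and $\delta>0$. A $\delta$-garrote point of $v$ can be computed in time polynomial in $n$ and $\log\big(2+p_{\max}+|v|^2/(\gamma^2\delta)\big)$.*

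*Proof* For $w\ge0$, define $z(w)\in[0,1]^n$ as follows. If $w_i\ge v_i^2/\gamma^2$, let $z_i(w)=0$. Otherwise let $z_i(w)$ solve $\pi_i(z_i)=w_i$, an equation of degree at most two. Then

$$\pi(z(w))\le w,\qquad\pi(z(w))^Tz(w)=w^Tz(w)\le|v|^2/\gamma^2. \tag{6}$$

Put

$$G(w)\triangleq p(w)-z(w),\qquad L\triangleq n\big(\delta+|v|^2/\gamma^2\big),\qquad B\triangleq[0,L]^n.$$

We first compute points $w^j\in B$ and convex weights $\theta_j$ such that

$$\sum_j\theta_j\,G(w^j)^T(w^j-w)\le\delta\quad\text{for all }w\in B. \tag{7}$$

Run the central-cut ellipsoid method from the ball circumscribed about $B$. At a center outside $B$, cut with a violated bound. At a center $w^j\in B$, retain the half-space $G(w^j)^T(w-w^j)\le0$. If $G(w^j)=0$, that point alone gives (7).

Let $V\triangleq nL(1+p_{\max})$ and $\vartheta\triangleq\delta/(2V)\le1/2$. After $O(n^2\log(n/\vartheta))$ steps, the volume of the ellipsoid is below $\vartheta^n\operatorname{vol}(B)$. For any $w\in B$, some point $w'$ of $w+\vartheta(B-w)\subseteq B$ has therefore been cut off, necessarily at a center $w^j\in B$. For this $j$,

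$$G(w^j)^T(w^j-w)<G(w^j)^T(w'-w)\le\vartheta V=\delta/2.$$

By the minimax theorem, some weights satisfy (7) with $\delta/2$ in place of $\delta$. The maximum over $w\in B$ of the left side of (7) is an explicit convex piecewise linear function of $\theta$. Minimizing it over the simplex to within $\delta/2$ takes polynomial time and gives (7).

Now write $z^j\triangleq z(w^j)$. Let $\bar z$, $\bar p$ and $\bar\beta$ be the $\theta$-averages of $z^j$, $p(w^j)$ and $\beta(z^j)$. Put $\Gamma\triangleq\sum_j\theta_jG(w^j)^Tw^j$.

Taking $w=0$ in (7) gives $\Gamma\le\delta$, while (6) gives $\Gamma\ge-|v|^2/\gamma^2$. Taking $w=Le_i$ in (7) then gives

$$\bar z_i-\bar p_i\le(\delta-\Gamma)/L\le1/n.$$

Thus $\bar z\in Q$.

Finally, let $\beta^*$ be supported in $S\in\mathscr S$. By (6) and Definition 1, the vector $\pi^j\triangleq\pi(z^j)$ satisfies

$$(\pi^j)^Tz^j-\pi^j(S)\ \ge\ (w^j)^Tz^j-w^j(S)\ \ge\ -G(w^j)^Tw^j.$$

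Average (4) over $j$. With $u=(v-\beta)/\gamma$, its left side is a concave function of $\beta$, because $\gamma\le1$. The terms $\beta_i^2/z_i$ are jointly convex in $(\beta_i,z_i)$. Hence the left side of (3) at $\bar\beta$ is at least

$$\sum_{i\notin S}\frac{\bar\beta_i^2}{\bar z_i}-\Gamma\ \ge\ \|\bar\beta_{S^c}\|_Q^2-\delta.$$

So $\bar\beta$ is a $\delta$-garrote point. □

## 4 Global convergence for a fixed design

Choose $\lambda,\eta>0$ with $\gamma\triangleq\eta\lambda\le1$. The algorithm is

$$\beta^{j+1}\triangleq\text{a $\delta$-garrote point of }\ \beta^j-\eta X^T(X\beta^j-y). \tag{8}$$

Let $\beta^*$ in (1) be supported in $S\in\mathscr S$. We use two conditions, with constants $a>\omega\ge0$ and $\nu_0,\nu_1\ge0$:

(D1) $|Xh|\ge a|h|-\omega\|h_{S^c}\|_Q$ for all $h\in\mathbb R^n$;

(D2) $\xi^TXh\le\nu_0|h|+\nu_1\|h_{S^c}\|_Q$ for all $h\in\mathbb R^n$.

Define

$$\mu\triangleq a-\omega,\qquad\kappa\triangleq\min\{2\mu a-\lambda,\ \lambda-2\mu\omega\},\qquad\rho\triangleq\frac{\nu_1+2\nu_0}{\kappa}.$$

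The choice $\lambda=a^2-\omega^2$ gives $\kappa=\mu^2$. Any positive gap between $a$ and $\omega$ is therefore enough for the next theorem.

**Theorem 1** *Suppose that (D1) and (D2) hold, that $\kappa>0$, and that $\eta\|X\|^2\le\varepsilon<1$. From any starting point, the iterates (8) satisfy*

$$(1-\varepsilon)\,|\beta^j-\beta^*|^2\ \le\ \rho^2+\frac{2\lambda\delta}{\kappa}+\Big(1+\frac{\eta\kappa}2\Big)^{-j}|\beta^0-\beta^*|^2. \tag{9}$$

*Proof* Put $h^j\triangleq\beta^j-\beta^*$, $D\triangleq I-\eta X^TX$ and $E_j\triangleq(h^j)^TDh^j$. Then

$$(1-\varepsilon)|h^j|^2\le E_j\le|h^j|^2.$$

Fix $j$, and write $h\triangleq h^{j+1}$, $r\triangleq|h|$ and $s\triangleq\|h_{S^c}\|_Q$. Let $u$ be the vector of Definition 2 for this step. Rearranging (8) gives

$$D(h^j-h)=\eta\,(X^TXh+\lambda u-X^T\xi).$$

Since $D$ is positive semidefinite, $E_j-E_{j+1}\ge2h^TD(h^j-h)$. Using (3), (D2) and $h_{S^c}=\beta^{j+1}_{S^c}$, we obtain

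$$\frac{E_j-E_{j+1}}{\eta}\ \ge\ 2|Xh|^2+\lambda(s^2-r^2)-2\nu_0r-2\nu_1s-\lambda\delta.$$

By (D1) and $2rs\le r^2+s^2$,

$$|Xh|^2\ \ge\ 2\mu r|Xh|-\mu^2r^2\ \ge\ 2\mu r(ar-\omega s)-\mu^2r^2\ \ge\ \mu ar^2-\mu\omega s^2.$$

Hence $2|Xh|^2+\lambda(s^2-r^2)\ge\kappa(r^2+s^2)$. Minimizing over $s$ yields

$$\frac{E_j-E_{j+1}}{\eta}\ \ge\ \kappa r^2-2\nu_0r-\frac{\nu_1^2}{\kappa}-\lambda\delta.$$

If $\rho>0$, put $\kappa'\triangleq\kappa-\nu_0/\rho$, so that $\kappa'\ge\kappa/2$. We have

$$2\nu_0r\le\nu_0\Big(\frac{r^2}{\rho}+\rho\Big),\qquad\frac{\nu_1^2}{\kappa}\le\rho\nu_1=\kappa\rho^2-2\nu_0\rho.$$

It follows that

$$\frac{E_j-E_{j+1}}{\eta}\ \ge\ \kappa'(r^2-\rho^2)-\lambda\delta. \tag{10}$$

If $\rho=0$, then (10) holds with $\kappa'\triangleq\kappa$. Since $r^2\ge E_{j+1}$, we get

$$(1+\eta\kappa')E_{j+1}\le E_j+\eta\kappa'\big(\rho^2+2\lambda\delta/\kappa\big).$$

Induction on $j$ proves (9). □

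**Remark 2** By (10), every fixed point of (8) with $\delta=0$ lies within $\rho$ of $\beta^*$. Under the hypotheses of Theorem 1 and without noise, there is no fixed point other than $\beta^*$, however many fractional vertices the relaxation has. □

## 5 Gaussian designs

From now on, $X$ has independent $\mathcal N(0,1)$ entries, and $\xi$ is independent of $X$. We use the following standard facts; see [3] for (F1) and (F2).

(F1) A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

(F2) If a closed set $C$ has $\mathbb P(g\in C)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,C)>x)\le\mathbb P(g_1>x)$ for $x\ge0$. In particular, $\mathbb E\operatorname{dist}(g,C)\le1$.

(F3) (Gordon [10]) We have $\mathbb E\|X\|\le\sqrt N+\sqrt n$. If $\phi$ is continuous on the unit sphere and $g'$ is standard Gaussian in $\mathbb R^N$, then

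$$\mathbb E\min_{|h|=1}\big(|Xh|+\phi(h)\big)\ \ge\ \mathbb E|g'|+\mathbb E\min_{|h|=1}\big(g^Th+\phi(h)\big).$$

**Lemma 2** *Let $S\in\mathscr S$, $W\ge W(P)$ and $t\ge2$. With probability at least $1-4e^{-t^2/2}$, we have $\|X\|\le\sqrt N+\sqrt n+t$, and the inequalities (D1) and (D2) hold with*

$$a=\sqrt N-\sqrt k-2t,\quad\omega=\sqrt{W+1}+t,\quad\nu_0=|\xi|(\sqrt k+t),\quad\nu_1=|\xi|\,\omega. \tag{11}$$

*Proof* Let $C\triangleq\{x\mid\|x\|_*\le\omega\}$. By (2) and (F1), $\mathbb P(g\notin C)\le e^{-t^2/2}<1/2$. Comparing $g$ with its nearest point in $C$ shows that, for every unit vector $h$,

$$g^Th+\omega\|h_{S^c}\|_Q\ \ge\ -|g_S|-\operatorname{dist}(g,C).$$

By (F2), (F3) and $\mathbb E|g'|\ge\sqrt N-1$, the quantity

$$\min_{|h|=1}\big(|Xh|+\omega\|h_{S^c}\|_Q\big)$$

has mean at least $\sqrt N-\sqrt k-2$. It is a $1$-Lipschitz function of $X$. Thus (D1) fails with probability at most $e^{-t^2/2}$.

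Conditionally on $\xi$, the vector $X^T\xi$ is distributed as $|\xi|g$. By (2),

$$g^Th\le|g_S|\,|h|+\|g\|_*\|h_{S^c}\|_Q.$$

Two applications of (F1) show that (D2) fails with probability at most $2e^{-t^2/2}$. A further application gives the bound on $\|X\|$. □

We can now state the main result. It applies to every ASC system, with $P=P(A,b)$.

**Theorem 2** *Let a dominating oracle with range in $P$ be given. Let $W\ge W(P)$ and $t\ge2$, and suppose that*

$$\mu=\sqrt N-\sqrt{W+1}-\sqrt k-3t\ \ge\ 1. \tag{12}$$

*For $\varepsilon,\tau\in(0,1)$, run (8) from $\beta^0=0$ with*

$$\lambda=a^2-\omega^2,\qquad\eta=\frac{\varepsilon}{(2\sqrt N+\sqrt n)^2},\qquad\delta=\frac{\tau}{4N},$$

*where $a$ and $\omega$ are as in (11). Fix $S\in\mathscr S$. With probability at least $1-4e^{-t^2/2}$, every $\beta^*$ supported in $S$ satisfies*

$$(1-\varepsilon)\,|\beta^j-\beta^*|^2\ \le\ \frac{|\xi|^2\big(\sqrt{W+1}+2\sqrt k+3t\big)^2}{\mu^4}+\tau \tag{13}$$

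*for all $j\ge4\eta^{-1}\log(1+2|\beta^*|^2/\tau)$. The time needed to reach such an iterate is polynomial in $n$, $N$, $1/\varepsilon$, $\log(1/\tau)$ and $\log(2+p_{\max}+|\beta^*|+|\xi|)$.*

*Proof* We work on the event of Lemma 2. Condition (12) implies $t\le\sqrt N$, so $\eta\|X\|^2\le\varepsilon$. Also $1\le\kappa=\mu^2\le\lambda\le N$, so $\eta\lambda\le1$. Theorem 1 therefore applies.

The first term on the right of (9) is the first term on the right of (13). The second is at most $2N\delta=\tau/2$. The third is at most $e^{-j\eta/4}|\beta^*|^2\le\tau/2$.

Finally, (9) bounds all iterates by a polynomial in $N$, $|\beta^*|$ and $|\xi|$; here we may assume $\varepsilon\le1/2$. Proposition 2 then bounds the cost of each step. □

### 5.1 The noiseless case

**Corollary 1** *Let $\xi=0$.*

(a) *Under (12), the algorithm recovers any fixed $\beta^*\in\Sigma$ to any prescribed accuracy, with probability at least $1-4e^{-t^2/2}$. If $k=o(W)$, then $N=(1+o(1))W$ measurements suffice with probability tending to one.*

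(b) *Suppose that an $\alpha$-approximation algorithm for $\max_{S\in\mathscr S}w(S)$ is given. Then $N=O(\alpha\log M+t^2)$ measurements suffice to recover all $\beta^*\in\Sigma$ simultaneously, with probability at least $1-4e^{-t^2/2}$. For group selection with arbitrary groups, the same holds with $N=O(\log M+t^2)$, using only linear programming over $P_{\rm grp}$ as the oracle.*

*In both cases, $N$ does not depend on the accuracy, and the running time is polynomial in its logarithm.*

*Proof* Part (a) is Theorem 2 with $\varepsilon=1/2$; for its last claim, take $t=W^{1/4}$. For (b), replace $t$ by $t+\sqrt{2\log M}$, take a union bound over $S\in\mathscr S$, and apply Proposition 1. □

### 5.2 The noisy case and the minimax constant

Let $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. We consider sequences of problems for which

$$k=o(\log M),\qquad\log M=o(N). \tag{14}$$

**Corollary 2** *Assume (14) and $W(P)\le(2\alpha+o(1))\log M$ for a constant $\alpha$. Run the algorithm of Theorem 2 with $\varepsilon=1/N$, but with $\lambda=N$. Then*

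$$|\beta^j-\beta^*|^2\le(2\alpha+o(1))\,\frac{\sigma^2\log M}{N}+2\tau$$

*with probability tending to one, uniformly in $\beta^*\in\Sigma$. The iteration count and running time are as in Theorem 2.*

*Proof* Apply Lemma 2 with $W=W(P)$ and $t=(\log M)^{1/4}$. Both $a$ and $\mu$ equal $(1-o(1))\sqrt N$, and $\omega=o(\sqrt N)$. Hence $\lambda=N$ gives $\kappa=(1-o(1))N$.

With probability tending to one, $|\xi|^2=(1+o(1))\sigma^2N$. In that case $\rho^2\le(2\alpha+o(1))\sigma^2\log M/N$. The conclusion follows from (9), as in the proof of Theorem 2. □

These parameters involve none of $\sigma$, $k$, $M$ and $W$. By Proposition 1, the hypothesis on $W(P)$ holds under (14) in the following cases.

| Model | Oracle | Constant $2\alpha$ |
|---|---|---|
| Integral ASC system | Linear programming | $2$ |
| Assumption A and $\operatorname{rank}(A)\log n=o(\log M)$ | Linear programming | $2$ |
| Arbitrary overlapping groups | Linear programming | $2e/(e-1)$ |
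| Any family $\mathscr S$ | $\alpha$-approximation algorithm | $2\alpha$ |

It remains to verify that the constant $2$ cannot be lowered for any family. For plain sparsity, this is due to Su and Candès [18]. The proof below compares mutual information with estimation error, in the manner of [17].

**Proposition 3** *Assume (14), and fix $\epsilon\in(0,1)$. Far enough along the sequence, for every estimator $\hat\beta$ there is a $\beta^*\in\Sigma$ such that*

$$\mathbb P\Big(|\hat\beta-\beta^*|^2\ge(1-\epsilon)\,\frac{2\sigma^2\log M}{N}\Big)\ \ge\ \frac{\epsilon}{13}.$$

*Proof* We may take $\sigma=1$. Put

$$H\triangleq\log M,\qquad c\triangleq\epsilon/3,\qquad N'\triangleq\lceil(1+c)N\rceil,\qquad R^2\triangleq2H/N'=o(1).$$

Let $z$ be the indicator vector of a uniformly random member of $\mathscr S$. Define

$$q_i\triangleq\mathbb P(z_i=1\mid z_1,\dots,z_{i-1}),\qquad\ell_i\triangleq\log(1/q_i),\qquad\beta_i\triangleq z_i\sqrt{2\ell_i/N'}.$$

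Terms with $q_i=0$ are taken to be zero. Then $\beta\in\Sigma$. Since $\prod_{i:z_i=1}q_i\ge1/M$, we have $|\beta|\le R$. The chain rule for entropy and the bound $-(1-q)\log(1-q)\le q$ give

$$\sum_i\mathbb E\,q_i\le k,\qquad\sum_i\mathbb E\,q_i\ell_i\ge H-k. \tag{15}$$

Let $\mathscr D_j$ denote the first $j$ rows of $(X,y)$, generated with parameter $\beta$. We claim that the mutual information satisfies

$$I(z;\mathscr D_{N'})\ge(1-o(1))H. \tag{16}$$

Fix $\theta\in(0,1/4)$, and condition on $z_1,\dots,z_{i-1}$. This determines $q_i$ and $\beta_1,\dots,\beta_{i-1}$. Let $X_i\in\mathbb R^{N'}$ be the $i$th column of the design, and put

$$T\triangleq\frac{X_i^T}{|X_i|}\Big(y-\sum_{l<i}X_l\beta_l\Big),\qquad F\triangleq\big\{T>(1-\theta)\sqrt{2\ell_i}\big\}.$$

Given $z$ and $X_i$, the statistic $T$ is Gaussian, with mean $|X_i|\beta_i$ and variance in $[1,1+R^2]$. Once $R^2\le\theta$, it follows that

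$$\mathbb P(F\mid z_i=0)\le e^{-(1-3\theta)\ell_i},\qquad\mathbb P(F)\le2e^{-(1-3\theta)\ell_i}.$$

Moreover, $|X_i|\ge(1-\theta/2)\sqrt{N'}$ with probability tending to one. Hence there is a constant $\ell_0=\ell_0(\theta)$ such that $\mathbb P(F\mid z_i=1)\ge1-\theta$ whenever $\ell_i\ge\ell_0$ and $N'$ is large.

For such $i$, keep only the term $z_i=1$ in the mutual information between $z_i$ and the indicator of $F$. This gives

$$I(z_i;\mathbf 1_F)\ \ge\ q_i\Big[(1-\theta)\log\frac1{\mathbb P(F)}-\log2\Big]\ \ge\ q_i\big[(1-4\theta)\ell_i-2\big].$$

Whatever the value of $\ell_i$, the conditional information between $z_i$ and $\mathscr D_{N'}$ is thus at least $q_i[(1-4\theta)\ell_i-\ell_0-2]$. The chain rule and (15) yield

$$I(z;\mathscr D_{N'})\ge(1-4\theta)(H-k)-(\ell_0+2)k.$$

Since $k=o(H)$ and $\theta$ is arbitrary, (16) follows.

Next, let $m_j\triangleq\mathbb E\,|\beta-\mathbb E(\beta\mid\mathscr D_j)|^2$. This sequence is nonincreasing and bounded by $R^2$. Let $x$ be row $j+1$ of the design. Because the Gaussian law maximizes entropy for a given variance,

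$$I(z;\mathscr D_{j+1})-I(z;\mathscr D_j)\le\tfrac12\,\mathbb E\log\big(1+x^T\operatorname{Cov}(\beta\mid\mathscr D_j)\,x\big)\le\tfrac12m_j.$$

Summing over $j<N'$ and using (16), we obtain

$$(1-o(1))N'R^2\le NR^2+(N'-N)\,m_N.$$

Therefore $m_N\ge(1-o(1))R^2$.

Finally, project $\hat\beta$ onto the ball of radius $R$, which does not increase its error. The squared error is now at most $4R^2$ and has mean at least $m_N$. It is consequently at least $(1-c)R^2$ with probability at least $(c-o(1))/4$. Eventually $(1-c)R^2\ge(1-\epsilon)2H/N$, and some value of $\beta$ gives the assertion. □

**Remark 3** Three limits of these results should be noted.

First, in the presence of noise, the iterates need not belong to $\Sigma$. For an integral system, one linear program projects them onto $\Sigma$, at the cost of at most doubling the error norm. For any system, the $|\operatorname{supp}(\beta^*)|$ largest entries of an iterate identify the true support once the error is below half of the smallest nonzero $|\beta^*_i|$.

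Second, Proposition 3 concerns the estimation error. We do not claim that $W$ noiseless measurements are necessary.

Third, the constants above are proved for standard Gaussian designs. For other designs, such as the product features of an interaction model, Theorem 1 applies once (D1) and (D2) have been verified. □
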